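# The Complexity of the Solution Selected by the Augmented Lagrangian Method in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** — The augmented Lagrangian (proximal point) method with a fixed penalty coefficient solves a solvable linear programming (LP) problem in finitely many steps. If there are several solutions, it selects one of them. For rational data, we determine how hard it is to identify the selected solution. It can be approximated, with an error of ε times the distance from the initial point to the solution set, in time polynomial in the input size and 1/ε. Deciding whether it is the normal (minimum-norm) solution is PSPACE-complete if it is promised to be a vertex, and EXPTIME-complete without this promise. Both lower bounds hold when the solution set is a segment, the initial point is zero, and the penalty coefficients are any numbers in (0, 1] with a divergent sum. PSPACE-hardness is also proved for the limits of the Douglas–Rachford and primal–dual hybrid gradient methods with fixed parameters and a given feasible initial point.

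**Keywords:** linear programming, augmented Lagrangian, proximal point method, normal solution, computational complexity

## 1. INTRODUCTION

The augmented Lagrangian method has long been known to solve LP problems in finitely many steps [1, 2]. If the penalty coefficient exceeds a threshold, a single step suffices, and it yields the projection of the initial point on the solution set [3]. In particular, the zero initial point yields the normal solution. Golikov, Evtushenko, and Mollaverdi [4] gave a formula for the threshold under a rank assumption and combined the method with the generalized Newton's method to solve very large problems. The threshold is not known in advance. Below it, the process in [4] is still finite, but its terminal point is described only as the projection of the preceding iterate.

Can the terminal point be described directly in terms of the data? Lemaire [5] studied the analogous selection question for fixed-point iterations. For the simplex method, such questions are known to be hard [6, 7], and predicting the basis found by Dantzig's rule is PSPACE-complete [8]. Similar results hold for Wolfe's method [9] and online gradient descent [10]. These methods, however, make discrete choices or change the objective from step to step. The augmented Lagrangian method with a fixed coefficient repeats one nonexpansive map, which can never amplify the difference between two states. We know of no earlier hardness result for its terminal point.

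In this paper, we show that the answer depends on the required accuracy. A coarse approximation to the terminal point can be found in polynomial time (Theorem 1). Deciding which of two optimal vertices is selected is PSPACE-complete (Theorem 2). Deciding in general whether the process returns exactly the normal solution is EXPTIME-complete (Theorem 3). The last problem therefore has no polynomial algorithm, unconditionally, although the normal solution itself can be found in polynomial time. Theorem 4 transfers PSPACE-hardness to two splitting methods started at a feasible point.

The main step is to show that the method, applied to a single LP problem of polynomial size, can carry out a prescribed, exponentially long sequence of projections. Several ingredients are borrowed. Projection on a moving set is Moreau's catching-up algorithm [11]. Geometrically decreasing weights that force an optimization problem to evaluate a circuit appear, e.g., in [12]. Rotating a vector by many projections is a familiar device (see [13]). The encodings of computations come from [14, 15, 16]. Theorem 1 is a short consequence of classical estimates, and the lower bounds are the main contribution.

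## 2. BASIC THEOREMS

Consider the LP problem

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0_n\},\tag{P}$$

where $A$ is an $m\times n$ matrix. Its solution set $X_*$ is assumed to be nonempty, and $\tilde x_*$ denotes the normal solution. Norms are Euclidean, $\Pi_K$ is the projection on $K$, and $e_i$ is the $i$th coordinate vector. Components of vectors carry superscripts. We write $a_+$ for the positive part and put $\chi(a)=a_+-(a-1)_+$ for a scalar $a$.

The process studied in [4], written with variable coefficients $\beta_k>0$, is

$$p_{k+1}\in\arg\max_{p\in\mathbb R^m}\Big\{b^\top p-\tfrac12\|(x_k+A^\top p-\beta_kc)_+\|^2\Big\},\qquad x_{k+1}=(x_k+A^\top p_{k+1}-\beta_kc)_+.\tag{1}$$

The optimality condition for $p_{k+1}$ is $Ax_{k+1}=b$. Hence, by the Kuhn–Tucker conditions,

$$x_{k+1}=J_{\beta_k}x_k,\qquad J_\beta x=\Pi_X(x-\beta c)=\arg\min_{x'\in X}\Big\{\beta c^\top x'+\tfrac12\|x'-x\|^2\Big\}.\tag{2}$$

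The map $J_\beta$ is nonexpansive and fixes every point of $X_*$. Let $\omega$ be the first index with $x_\omega\in X_*$. We call $x_\omega$ the *terminal point*.

Unless stated otherwise, $\beta_k=\beta$ is constant. The data $A,b,c,x_0,\beta$ are rational, and $L$ is their total binary length. PSPACE and EXPTIME are the classes of problems decidable in polynomial space and in time $2^{\mathrm{poly}(L)}$, respectively. Hardness refers to polynomial-time many-one reductions.

We use two standard facts. First, convex quadratic programs can be solved exactly in polynomial time [17]. Second, for a rational matrix $G$, there is an integer $H\ge1$ such that Hoffman's bound [18]

$$\operatorname{dist}\big(y,\{y':Gy'\le h\}\big)\le H\,\|(Gy-h)_+\|\tag{3}$$

holds for every $y$ and every consistent system with the matrix $G$ or a subset of its rows. The usual determinant estimates give such an $H$ in polynomial time.

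Let $F(x)=c^\top x$ on $X$ and $F(x)=+\infty$ elsewhere, and let $d_0=\operatorname{dist}(x_0,X_*)$. By (2) and Güler's estimate for the proximal point method [19],

$$\xi_k=\frac{x_{k-1}-x_k}{\beta}\in\partial F(x_k),\qquad \|\xi_k\|\le\frac{d_0}{k\beta},\qquad k\ge1.\tag{4}$$

Applying (3) to the system that defines $X_*$, we obtain

$$\operatorname{dist}(x_k,X_*)\le H(c^\top x_k-f_*)\le H\|\xi_k\|\operatorname{dist}(x_k,X_*).$$

Therefore, $\omega\le1+Hd_0/\beta$, and one can compute an integer $\ell\ge1$ such that

$$\omega\le2^\ell,\qquad \ell\le\mathrm{poly}(L).\tag{5}$$

We also need to bound the length of the iterates. The point $x_{k+1}$ is the projection of $x_k-\beta c$ on an affine set $\{x:Ax=b,\ x^i=0,\ i\in I\}$. Hence, it is the image of $x_k$ under an affine map of binary length $\mathrm{poly}(L)$. Each step thus multiplies a common denominator of the components by at most $2^{\mathrm{poly}(L)}$. Since $\|x_k-\tilde x_*\|$ does not increase, the length of $x_k$ is at most $(k+1)\,\mathrm{poly}(L)$.

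Long stretches of the process can be approximated by a few steps with larger coefficients. Kobayashi's inequality [20] states that, for $\xi\in\partial F(x)$ and $\beta,\lambda>0$,

$$\|J_\beta^{\,i}x-J_\lambda^{\,j}x\|\le\|\xi\|\big[(i\beta-j\lambda)^2+i\beta^2+j\lambda^2\big]^{1/2}.\tag{6}$$

Fix an integer $M\ge1$. Put $x'_0=x_M$ and $x'_i=J^{\,M}_{2^{i-1}\beta}\,x'_{i-1}$ for $i=1,\dots,\ell$. For $k=2^{i-1}M$, nonexpansiveness, (4), and (6) give

$$\|x'_i-x_{2k}\|\le\|x'_{i-1}-x_k\|+d_0\sqrt{1/k+1/M}.$$

By (5), it follows that $\|x'_\ell-x_\omega\|\le\ell d_0\sqrt{2/M}$. Take $M=\lceil2\ell^2/\varepsilon^2\rceil$. Then only polynomially many steps are made, and the preceding bound on lengths applies to them as well. This proves our first result.

**Theorem 1.** *Let the data be rational, $X_*\neq\emptyset$, and $\beta$ constant. For any rational $\varepsilon\in(0,1)$, a point within distance $\varepsilon\operatorname{dist}(x_0,X_*)$ of $x_\omega$ can be found in time polynomial in the input length and $1/\varepsilon$.*

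The next theorem shows that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE. Call a sequence of coefficients *admissible* if $0<\beta_k\le1$ and $\sum_k\beta_k=\infty$.

**Theorem 2.** *For every closed quantified Boolean formula $\Psi$, one can construct in polynomial time a problem* (P) *in which $X$ is bounded and $X_*$ is a segment with the endpoint $\tilde x_*$. For $x_0=0_n$ and every admissible sequence, process* (1) *terminates at $\tilde x_*$ if $\Psi$ is false and at the other endpoint if $\Psi$ is true.*

*For $x_0=0_n$ and $\beta=1$, under the promise that $x_\omega$ is a vertex of $X$, deciding whether $x_\omega=\tilde x_*$ is PSPACE-complete.*

**Theorem 3.** *Given a solvable problem* (P) *with rational data, it is EXPTIME-complete to decide whether process* (1) *with $x_0=0_n$ and $\beta=1$ terminates at $\tilde x_*$. Hardness holds for problems in which $X$ is bounded, $X_*$ is a segment, and $x_\omega$ is the same for all admissible sequences.*

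The upper bounds follow from what has already been shown. By (5) and the bound on lengths, the process can be run exactly in exponential time. The point $\tilde x_*$ is found in polynomial time. This gives membership in EXPTIME.

For Theorem 2, make $2^\ell$ steps and round each iterate to a dyadic vector with an error of at most $2^{-\ell-q}$. By nonexpansiveness, the result is within $2^{-q}$ of $x_\omega$. The computation uses space polynomial in $L+q$. Both $\tilde x_*$ and the vertices of $X$ have polynomial length, so a vertex either equals $\tilde x_*$ or is at distance at least $2^{-\mathrm{poly}(L)}$ from it. A polynomial value of $q$ therefore suffices.

The lower bounds are proved in the next two sections.

## 3. SIMULATION OF SUCCESSIVE PROJECTIONS

It is convenient to work with inequality constraints and a weighted norm. Let $V=\{v:Gv\le g\}$ be bounded, let $v_0\in V$, and let $D$ be a diagonal matrix with a positive diagonal. Consider the process

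$$v_{k+1}=\arg\min_{v\in V}\Big\{\beta_k\bar c^\top v+\tfrac12\|D(v-v_k)\|^2\Big\}.\tag{7}$$

Denote by $V_*$ the set of minimizers of $\bar c^\top v$ on $V$. Introducing slack variables would change the metric. We correct this by means of Lagrange's identity

$$(a^\top v)^2+\sum_{i<j}(a^iv^j-a^jv^i)^2=\|a\|^2\|v\|^2.\tag{8}$$

**Lemma 1.** *From rational data of process* (7)*, one can construct in polynomial time a problem* (P)*, with $A$ of full row rank, and an affine bijection $\Phi:V\to X$ with the following properties.*

(a) *The slacks of the inequalities defining $V$ are among the components of $\Phi(v)$.*

(b) *$\Phi(V_*)=X_*$, and the minimizer of $\|D(v-v_0)\|$ on $V_*$ is mapped to $\tilde x_*$.*

(c) *If $x_0=0_n$ or $x_0=\Phi(v_0)$, then $x_k=\Phi(v_k)$ for all $k\ge1$ and any positive coefficients.*

**Proof.** Taking $D(v-v_0)$ as the new variable, we may assume that $D=I$ and $v_0=0$. For each row $a$ of $G$ and all $i<j$, append the row $a^ie_j-a^je_i$. Then append all the rows $\pm e_i$. Choose the new right-hand sides so large that the new inequalities are redundant. We are free to choose the difference between the right-hand sides of the last rows $e_i$ and $-e_i$, and we do so to make $G^\top g=0$ for the enlarged system. By (8), $G^\top G=\kappa I$ with $\kappa>0$.

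Let the rows of $A$ form a basis of $\ker G^\top$. Put $b=Ag$, $c=-G\bar c$, and $\Phi(v)=g-Gv$. Then $X=\Phi(V)$ and

$$c^\top\Phi(v)=\kappa\bar c^\top v,\qquad\|\Phi(v)-\Phi(v')\|^2=\kappa\|v-v'\|^2,\qquad\|\Phi(v)\|^2=\|g\|^2+\kappa\|v\|^2.$$

All the assertions follow from these identities and (2). The lemma is proved. $\square$

A *network* is a list of functions of a scalar $t$, called *units*, defined with rational coefficients by

$$z^0(t)=t,\qquad z^i(t)=\Big(\alpha_i+\sum_{j=0}^{i-1}\alpha_{ij}z^j(t)\Big)_+,\quad i=1,\dots,s.$$

Put $z(t)=(z^1(t),\dots,z^s(t))$, and let $h(t)$ consist of the last $r$ units. Let $G$ now be a rational $r\times d$ matrix whose rows include all the vectors $\pm e_i$. Define the moving polytope

$$C(t)=\{y\in\mathbb R^d:Gy\le h(t)\}.$$

It always contains the origin. Its motion may be highly oscillatory, but the next lemma reproduces it within one convex problem.

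**Lemma 2.** *Let the network, the matrix $G$, an integer $T\ge1$, and a rational point $y_0\in C(0)$ be given. In polynomial time, one can construct a process* (7) *with $v=(t,z,y)$ and $v_0=(0,z(0),y_0)$ such that $V_*=\{(T,z(T))\}\times C(T)$ and, for any positive coefficients,*

$$z_k=z(t_k),\qquad\min\{T,\,t_k+\beta_k/2\}\le t_{k+1}\le t_k+3\beta_k,\qquad y_{k+1}=\Pi_{C(t_{k+1})}y_k.\tag{9}$$

**Proof.** Put $W=1+\max|\alpha_{ij}|$ and $\Lambda=(W+1)^s$. By induction on the number of units,

$$\sum_{i=1}^s|z^i(t)-z^i(t')|\le\Lambda|t-t'|.$$

Let $H$ be the constant in (3) for $G$, and set

$$\varepsilon_i=(5\Lambda)^{-i},\qquad\gamma=\varepsilon_s/2,\qquad\mu=\gamma/(4H\Lambda).$$

Define $V$ by the inequalities

$$0\le t\le T,\qquad0\le z^i\le z^i(0)+\Lambda T,\qquad z^i\ge\alpha_i+\sum_{j<i}\alpha_{ij}z^j,\qquad Gy\le h.$$

Here $z^0=t$, and $h$ consists of the last $r$ components of the variable $z$. The set $V$ is bounded and contains $(t,z(t),y)$ whenever $0\le t\le T$ and $y\in C(t)$. The objective and the norm are

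$$\bar c^\top v=-t+\sum_{i=1}^s\varepsilon_iz^i,\qquad\|Dv\|^2=t^2+\mu^2\big(\|z\|^2+\|y\|^2\big).$$

The function $\varphi(t)=\sum_i\varepsilon_iz^i(t)$ has Lipschitz constant at most $1/5$.

Take a point of $V$ and put

$$\delta=z-z(t),\qquad \sigma^i=z^i-\Big(\alpha_i+\sum_{j<i}\alpha_{ij}z^j\Big)_+\ge0.$$

Then $|\delta^i-\sigma^i|\le W\sum_{1\le j<i}|\delta^j|$. Since $\sum_{i>j}\varepsilon_i\le\varepsilon_j/(4W)$, we have

$$\sum_i\varepsilon_i|\delta^i-\sigma^i|\le\tfrac14\sum_i\varepsilon_i|\delta^i|.$$

The inequality $\sigma^i\ge0$ implies $\delta^i\ge|\delta^i|-2|\delta^i-\sigma^i|$. Consequently,

$$\sum_i\varepsilon_iz^i\ge\varphi(t)+\gamma\|z-z(t)\|.\tag{10}$$

As $-t+\varphi(t)$ is strictly decreasing, (10) gives the asserted form of $V_*$.

We prove (9) by induction. Suppose that $z_k=z(t_k)$. Write $\beta=\beta_k$, $v_{k+1}=(t,z,y)$, and $\Delta=t-t_k$. Compare the values of the objective in (7) at $v_{k+1}$ and $v_k$. By (10), we get $\Delta^2/2\le\beta(\Delta+|\Delta|/5)$. Hence, $0\le\Delta\le3\beta$.

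For fixed $t$ and $z$, the optimal $y$ in (7) is the projection of $y_k$ on $\{y:Gy\le h\}$. After eliminating $y$, the objective becomes

$$\beta\Big(-t+\sum_i\varepsilon_iz^i\Big)+\frac{(t-t_k)^2}2+\frac{\mu^2}2\rho(z)^2,\tag{11}$$

where

$$\rho(z)=\Big[\|z-z_k\|^2+\operatorname{dist}^2\big(y_k,\{y:Gy\le h\}\big)\Big]^{1/2}.$$

By (3), $\rho$ has Lipschitz constant at most $2H$ on the nonnegative orthant. Since $\rho(z_k)=0$,

$$\rho(z(t))\le2H\Lambda\Delta\le6H\Lambda\beta.$$

Moreover, $\rho(z)^2\ge\rho(z(t))^2-4H\rho(z(t))\|z-z(t)\|$. Together with (10), this shows that replacing $z$ by $z(t)$ decreases (11) by at least

$$\beta\,(\gamma-12\mu^2H^2\Lambda)\,\|z-z(t)\|.$$

The factor in parentheses is positive. Therefore, $z=z(t)$ and $y=\Pi_{C(t)}y_k$.

Finally, suppose that $t<T$ and $\Delta<\beta/2$. The upper right derivative of (11) along the feasible curve $z=z(t)$ is then at most

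$$-\tfrac45\beta+\Delta+\mu^2(2H\Lambda)^2\Delta\le-\tfrac45\beta+\tfrac54\Delta<0.$$

This contradicts optimality. The lemma is proved. $\square$

Call a set $\{y:g_l^\top y\le\eta_l,\ l\in I\}$ a *box* if all $\eta_l\ge0$ and any two of the vectors $g_l$, $l\in I$, are orthogonal or collinear. The nonnegative orthant of a coordinate subspace is a box. So is any rational linear subspace, once its equations have been orthogonalized.

A *succinct sequence* of boxes $K_0,\dots,K_{N-1}$ is specified by the number $N$ in binary, a list of rational inequalities $g_l^\top y\le\eta_l$ with $\eta_l\ge0$, and a Boolean circuit. From the binary digits of $j$, the circuit computes the set $I_j$ of those inequalities that define $K_j$.

**Lemma 3.** *Let a succinct sequence of boxes and a rational vector $y_0$ with $y_0^1\le0$ be given. Put*

$$\bar y=\Pi_{K_{N-1}}\cdots\Pi_{K_0}y_0,\qquad T=6N+3.$$

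*In polynomial time, one can construct a problem* (P)*, with bounded $X$ and $A$ of full row rank, and a point $x^\circ\in X$ with the following properties.*

(a) *$X_*$ is a segment $\{x(\zeta):0\le\zeta\le1\}$, where the first component of $x(\zeta)$ is $\zeta$ and $x(0)=\tilde x_*$.*

(b) *If $x_0=0_n$ or $x_0=x^\circ$, then $x_\omega=x(\chi(\bar y^1))$ for every admissible sequence. For a constant $\beta\in(0,1]$, one has $\omega\le3T/\beta$.*

**Proof.** Append the box $K_N=\{\zeta e_1:0\le\zeta\le1\}$, defined by inequalities with the normals $\pm e_i$. Choose the least $\nu$ with $2^\nu>N$. We build a network on $[0,T]$, noting that both $\chi$ and the absolute value are linear combinations of positive parts.

Starting from $u=t$, apply the maps $u\mapsto a-|u-a|$ for $a=6\cdot2^{\nu-1},\dots,12,6,3$. Each of them sends $[0,2a]$ to $[0,a]$ and preserves the distance to $6\mathbb Z$. The result is therefore $\operatorname{dist}(t,6\mathbb Z)$. Put

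$$\theta(t)=\chi\big(3/2-\operatorname{dist}(t,6\mathbb Z)\big).$$

This function vanishes on the intervals $[6j+3/2,\,6j+9/2]$. It equals one outside the intervals $S_j=[6j+1/2,\,6j+11/2]$.

Next, start from $u=t$. For $i=\nu-1,\dots,0$, compute $b_i=\chi(u-6\cdot2^i+1/2)$ and replace $u$ by $u-6\cdot2^ib_i$. For $t\in S_j$, the numbers $b_i$ are the binary digits of $j$. Feed them to the circuit, realizing negation as $1-a$ and conjunction as $(a+a'-1)_+$. The outputs $w^l(t)$ always lie in $[0,1]$. On $S_j$, they are the indicators of $l\in I_j$.

Choose an integer $R\ge(1+\|y_0\|)\max_l\|g_l\|$. Let $G$ have the rows $g_l$, and take as the last units the nonnegative functions

$$h^l(t)=\eta_l+R\big(\theta(t)+1-w^l(t)\big).$$

Then $y_0\in C(0)$ and $C(T)=K_N$. Apply Lemmas 2 and 1, and put $x^\circ=\Phi(v_0)$. On $V_*$, the slack corresponding to the inequality $-y^1\le0$ of $K_N$ equals $y^1$. We take it as the first component of $x$. Since $\Pi_{K_N}y_0=0$, assertion (a) follows.

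Since $0\in C(t)$, relations (9) give $\|y_k\|\le\|y_0\|$. If $t_{k+1}$ lies in none of the $S_j$, then all $h^l(t_{k+1})\ge R$, and $y_{k+1}=y_k$. If $t_{k+1}\in S_j$, then $y_{k+1}$ is the projection of $y_k$ on the box

$$\{y:g_l^\top y\le\eta_l+R\,\theta(t_{k+1}),\ l\in I_j\}.\tag{12}$$

Indeed, this projection has norm at most $\|y_0\|$, so it satisfies the remaining inequalities of $C(t_{k+1})$.

In suitable orthonormal coordinates, $K_j$ is a product of intervals, and each set (12) is a product of intervals containing them. A projection on (12), made before or after the projection on $K_j$, therefore does not change the result.

The sequence $t_k$ is nondecreasing, reaches $T$, and has increments of at most 3. Hence, it visits the part of each $S_j$, $j\le N$, on which $\theta=0$. The steps that end in $S_j$ thus have the combined effect $\Pi_{K_j}$. The terminal value of $y$ is $\Pi_{K_N}\bar y=\chi(\bar y^1)e_1$. For a constant $\beta$, (9) gives $\omega\le\lceil2T/\beta\rceil\le3T/\beta$. The lemma is proved. $\square$

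## 4. CONSTRUCTION OF HARD PROBLEMS

It remains to encode computations by projections. A projection shortens every vector that it moves. For Theorem 2, we must keep the total loss small over exponentially many steps.

**Proof of Theorem 2.** Let $\Psi$ be in prenex form with $q$ quantifiers. We first recall the construction of Barrington [14], as applied by Cai and Furst [15]. For a 5-cycle $\pi$, it gives a word of $4^q$ permutations of $\{1,\dots,5\}$ whose product is $\pi$ if $\Psi$ is true and the identity otherwise.

A closed formula without quantifiers is evaluated directly and gives one letter. Every 5-cycle is a commutator $\alpha\alpha'\alpha^{-1}\alpha'^{-1}$ of 5-cycles [14]. For a conjunction, one concatenates the four corresponding words, using the two conjuncts alternately. For a negation, one takes the word for $\pi^{-1}$ and multiplies its last letter by $\pi$. Each quantifier is expanded into one conjunction and, if necessary, negations. A letter with a given index is found in polynomial time by following one branch of this recursion. We choose $\pi$ with $\pi(2)=1$.

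We now realize the word by projections in $\mathbb R^{10}$. Put $M=4^{q+2}$. A *move* from coordinate $i$ to coordinate $i'$ consists of the projections on the hyperplanes through the origin with the normals

$$(M-l)e_{i'}-le_i,\qquad l=0,1,\dots,M.$$

In the plane of these two coordinates, we project on the lines spanned by $le_{i'}+(M-l)e_i$. The angle between consecutive lines is at most $2/M$. Let $\lambda$ be the product of the cosines of these angles, so that $1-2/M\le\lambda\le1$. If $y^{i'}=0$, the move places $\lambda y^i$ in coordinate $i'$, places zero in coordinate $i$, and changes nothing else.

For each letter $\alpha$ of the word, make the five moves $i\to5+\alpha(i)$ and then the five moves $5+i\to i$. They permute the first five coordinates by $\alpha$ and multiply them by $\lambda^2$. The total number of projections is $N_1=10(M+1)4^q$, and the total factor is $\lambda^{2\cdot4^q}\ge3/4$. Starting from $y_0=2(e_2-e_1)$, we finish with

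$$y^1\ge3/2\ \text{ if }\Psi\text{ is true},\qquad y^1\le-3/2\ \text{ if }\Psi\text{ is false}.\tag{13}$$

This sequence uses exponentially many normals, whereas the list in Lemma 3 must be short. Let $a_1,\dots,a_r$ be all the vectors $\pm2^le_i\in\mathbb R^{10}$ with $1\le2^l\le M$. Each normal above has the form $a=\sum_iw^ia_i\ne0$, where the bits $w^i$ are computable in polynomial time. Put

$$\Gamma=18rMN_1,\qquad \delta=rM/\Gamma.$$

In the space of pairs $(y,u)\in\mathbb R^{10}\times\mathbb R^r$, consider the $r+1$ hyperplanes

$$\Gamma u^i=w^ia_i^\top y\quad(i=1,\dots,r),\qquad\sum_{i=1}^ru^i=0.\tag{14}$$

Whatever the bits, they belong to a fixed list of $2r+1$ hyperplanes.

Their intersection $E$ is the graph of a linear map of norm at most $\delta$ over the subspace $E_0=\{(y,0):a^\top y=0\}$. A unit vector of either subspace is thus within $\delta$ of the other. The identity

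$$\Pi_E-\Pi_{E_0}=(I-\Pi_{E_0})\Pi_E-\Pi_{E_0}(I-\Pi_E)$$

shows that $\|\Pi_E-\Pi_{E_0}\|\le2\delta$.

We approximate $\Pi_E$ by cyclic projections on the hyperplanes (14). Meany's inequality [21] concerns hyperplanes through the origin with linearly independent unit normals whose Gram determinant is $\tau$. It states that the product of the projections on them has norm at most $\sqrt{1-\tau}$ on the span of the normals.

The normals in (14) are linearly independent because $a\ne0$. They are integer vectors of length at most $2\Gamma$. After normalization, we therefore have $\tau\ge1/B$, where $B=(2\Gamma)^{2(r+1)}$. Consequently, $2B\Gamma$ cycles give an operator whose distance from $\Pi_E$ is at most

$$(1-1/B)^{B\Gamma}\le1/\Gamma\le\delta.$$

Replace each of the $N_1$ projections by these cycles, and start from $(y_0,0)$. All the operators involved have norm at most one, so the total error is at most $3\delta N_1\|y_0\|\le1/2$. By (13), the resulting vector has $\bar y^1\ge1$ if $\Psi$ is true and $\bar y^1\le-1$ otherwise.

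The length $2B\Gamma(r+1)N_1$ of the new sequence has polynomially many digits, and its $j$th hyperplane is computable in polynomial time. Hence, a succinct description can be constructed in polynomial time. Lemma 3 gives $x_\omega=x(1)$ if $\Psi$ is true and $x_\omega=x(0)=\tilde x_*$ otherwise. Deciding the falsity of quantified Boolean formulas is PSPACE-complete, and the upper bound was obtained in Section 2. The theorem is proved. $\square$

For Theorem 3, the vector may shrink by a constant factor at every step, since only its direction will matter. On the other hand, the simulation must now be exact.

**Proof of Theorem 3.** Fix a language in EXPTIME and a deterministic Turing machine that decides it within $2^q$ steps, where $q$ is polynomial in the input length. We may assume that the halting states are absorbing and that the initial state is not accepting.

Following Siegelmann and Sontag [16], represent the tape by two binary stacks. A stack $a_1\dots a_k$ is stored as the number $u=\sum_i(2a_i+1)4^{-i}\in[0,1)$. Then $\chi(4u)$ indicates that the stack is nonempty, and $\chi(4u-2)$ is its top symbol. Pushing $a$ gives $(u+2a+1)/4$, and popping gives $4u-2\chi(4u-2)-\chi(4u)$. The state is stored by indicators, and the product of a bit $w$ and a number $u\in[0,1]$ is $(u+w-1)_+$.

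One step of the machine is thus a fixed composition of rational affine maps and positive parts. Add a coordinate equal to one to remove the constant terms. Carry each intermediate quantity $u$ from layer to layer as the pair $u_+,(-u)_+$. The step then takes the form

$$\Theta(y)=\big(M_\nu(\cdots(M_1y)_+\cdots)_+\big)_+,\qquad\nu\ge2,$$

with fixed nonzero rational matrices $M_i$. The map $\Theta$ is positively homogeneous. Let the first coordinate indicate the accepting state. The initial vector $y_0$ is computable in polynomial time, and $y_0^1=0$.

Place the layers in mutually orthogonal coordinate subspaces $Y_0,\dots,Y_{\nu-1}$, and put $Y_\nu=Y_0$, so that $M_i$ maps $Y_{i-1}$ to $Y_i$. Apply (8) to the rows of $M_i$. This gives a rational map $M_i'$ from $Y_{i-1}$ to a further orthogonal coordinate subspace such that

$$\|M_iu\|^2+\|M_i'u\|^2=\kappa_i\|u\|^2,\qquad\kappa_i>0.$$

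Consider the subspace

$$E_i=\{u+M_iu+M_i'u:u\in Y_{i-1}\}.$$

To project $y\in Y_{i-1}$ on $E_i$, one minimizes $\|u-y\|^2+\kappa_i\|u\|^2$, which gives $u=y/(1+\kappa_i)$. A subsequent projection on the nonnegative orthant of $Y_i$ gives exactly $(M_iy)_+/(1+\kappa_i)$. Thus, $2\nu$ projections on fixed boxes send any $y\in Y_0$ to $\lambda\Theta(y)$, where

$$\lambda=\prod_{i=1}^{\nu}(1+\kappa_i)^{-1}\in(0,1).$$

Repeating these projections $2^q$ times gives a succinct sequence. By homogeneity, $\bar y^1=\lambda^{2^q}$ if the machine accepts and $\bar y^1=0$ if it rejects. By Lemma 3, $x_\omega=\tilde x_*$ if and only if the machine rejects. Since EXPTIME is closed under complementation, this proves hardness. The upper bound was obtained in Section 2. The theorem is proved. $\square$

By the time hierarchy theorem, the problem in Theorem 3 has no polynomial algorithm. The proof also shows that the terminal point may be too long to write down. For a machine that always accepts, it gives problems of length $\mathrm{poly}(q)$ in which the component $x_\omega^1=\lambda^{2^q}$ has a denominator with at least $2^q$ binary digits.

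## 5. SPLITTING METHODS

Many large-scale methods replace the maximization in (1) by a single explicit update. Let $A$ have full row rank, and consider the process

$$x_{k+1}=(x_k+A^\top p_k-\beta c)_+,\qquad p_{k+1}=p_k+Q^{-1}\big(b-A(2x_{k+1}-x_k)\big).\tag{15}$$

For $Q=AA^\top$, this is the Douglas–Rachford method [22] in the variable $x_k+A^\top p_k$, which is equivalent to the alternating direction method of multipliers. For $Q=\kappa I$ with $\kappa>\|A\|^2$, it is the primal–dual hybrid gradient method [23]. In both cases, $x_k$ converges to a point of $X_*$ (see [22, 23]).

**Theorem 4.** *Let $Q=AA^\top$, or let $Q=\kappa I$, where a rational $\kappa>\|A\|^2$ is computed from $A$ by any fixed polynomial-time rule. Given a rational problem* (P) *whose solution set is a segment and a rational point $x_0\in X$, it is PSPACE-hard to decide which endpoint of the segment is nearer to the limit of process* (15) *with $p_0=0_m$ and $\beta=1$.*

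**Proof.** Take the problem from Theorem 2 and the point $x_0=x^\circ$ from Lemma 3. We shall choose a small $\beta\in(0,1]$. Replacing $c$ by $\beta c$ afterwards makes the coefficient equal to one.

Let $\hat x_k$ be the iterates of (1) started at $x^\circ$. Since $\hat x_k\in X$, the vector $r_k=\hat x_{k+1}-\hat x_k+\beta c$ satisfies

$$\|r_k\|=\operatorname{dist}(\hat x_k-\beta c,X)\le\beta\|c\|.$$

The relation $\hat x_{k+1}=(\hat x_k+A^\top p-\beta c)_+$ is equivalent to the consistent system $A^\top p\le r_k$ with equality on the support of $\hat x_{k+1}$. By (3), it has a solution $\hat p_{k+1}$ with $\|\hat p_{k+1}\|\le H\beta\|c\|$, where $H$ depends only on $A$. For $k\ge\omega$, we use the same solution at every step.

Let $\langle\cdot,\cdot\rangle_B$ and $\|\cdot\|_B$ be the bilinear form and the seminorm defined by the positive semidefinite matrix

$$B=\begin{pmatrix}I&A^\top\\A&Q\end{pmatrix}.$$

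Put $w_k=(x_k-\hat x_k,\,p_k)$ and $u_k=(0_n,\hat p_{k+1})$. Then $w_0=0$ and $\|u_k\|_B\le C\beta$, where the integer $C\ge1$ is independent of $\beta$ and computable in polynomial time.

The vectors

$$s=x_{k+1}-x_k-A^\top p_k+\beta c,\qquad \hat s=r_k-A^\top\hat p_{k+1}$$

are nonnegative and orthogonal to $x_{k+1}$ and $\hat x_{k+1}$, respectively. From (15) and $A\hat x_k=A\hat x_{k+1}=b$, we obtain

$$B(w_{k+1}-w_k)=\big(s-\hat s+A^\top(p_{k+1}-\hat p_{k+1}),\ -A(x_{k+1}-\hat x_{k+1})\big).$$

Therefore,

$$\langle w_{k+1}-w_k,\ w_{k+1}-u_k\rangle_B=(s-\hat s)^\top(x_{k+1}-\hat x_{k+1})\le0.\tag{16}$$

Inequality (16) has two consequences:

$$\|w_{k+1}\|_B^2-\|w_k\|_B^2\le2\langle w_{k+1}-w_k,u_k\rangle_B-\|w_{k+1}-w_k\|_B^2\le\|u_k\|_B^2,$$

$$\|w_{k+1}-u_k\|_B\le\|w_k-u_k\|_B.$$

We use the first for $k<\omega$ and the second for $k\ge\omega$, where $u_k=u_\omega$. Since $1\le\omega\le3T/\beta$, this gives

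$$\|w_k-u_\omega\|_B\le C\beta(\sqrt\omega+1)\le2C\sqrt{3T\beta},\qquad k\ge\omega.$$

For $\beta=1/(200C^2T)$, the right-hand side is less than $1/4$.

Because $Q-AA^\top$ is positive semidefinite, every pair $(x,p)$ satisfies

$$\|(x,p)\|_B\ge\|x+A^\top p\|\ge\|\Pi_{\ker A}\,x\|.$$

The limit $\bar x$ of the sequence $x_k$ is feasible, so $\bar x-\hat x_\omega\in\ker A$. Hence, $\|\bar x-\hat x_\omega\|\le1/4$. The segment $X_*$ has length at least one, and its endpoint nearest to $\bar x$ is therefore $\hat x_\omega$. By Theorem 2, this endpoint determines the truth value of $\Psi$. The theorem is proved. $\square$

These are worst-case results, and they do not conflict with the experiments in [4], where the penalty coefficient was reported to exceed the threshold. Our hard problems have coefficients of polynomial length but of very different magnitudes, and their number of equality constraints grows with the input. We do not know whether the terminal point remains hard to identify when $m$ is fixed and only $n$ grows.
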